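# The Probability Ranking Principle with Feedback for Non-Decomposable Performance Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decision-theoretic classification when the classifier labels a test set one instance at a time, in an order of its choice, and receives feedback after each prediction. Our key result is that exact feedback preserves the probability ranking principle for every metric that is nondecreasing in the true positive and true negative rates. Some optimal policy always flags the most probable remaining instance or rejects the least probable one. This reduces an exponentially large control problem to $O(n^4)$ operations, and to $O(n^3)$ if only flagged instances are verified.

We also determine all memoryless feedback mechanisms that preserve the principle for these metrics: the feedback on each kind of prediction must be either exact or uninformative. If verification errs with any fixed rational probability in $(0,1/2)$, optimal classification is NP-hard. Nevertheless, $F_1$, Jaccard and two other standard metrics retain the principle under arbitrarily noisy verification of flagged instances. Finally, we find the largest factor by which feedback can improve three standard metrics. For Jaccard it is exactly $1+\frac12+\dots+\frac1n$.

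## 1 Introduction

Under a non-decomposable metric such as $F_\beta$ or Jaccard, the best prediction for one instance depends on how the other predictions turn out. In fraud investigation, medical screening and document review, some of these outcomes become known while work is still in progress, because a flagged case is examined before the next is chosen. This information is useful even when the labels are independent and their probabilities are known.

Decision-theoretic analysis (DTA) describes the optimal predictions when all of them are made at once. Lewis (1995) proved the *probability ranking principle* (PRP) for $F_\beta$: it is optimal to flag an initial segment of the instances, sorted by their probability of being positive. Natarajan, Koyejo, Ravikumar and Dhillon (2015) extended it to all *TP monotonic* metrics and obtained a cubic-time algorithm. They showed that their condition is strictly weaker than the *TPR/TNR monotonicity* of Narasimhan et al. (2014).

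In this paper, we ask whether PRP survives when the classifier learns the outcomes of its predictions. There is reason to doubt it. An instance with probability $0.5$ reveals more than one with probability $0.99$, so it might be worth flagging out of turn.

The answer separates the two monotonicity conditions. TP monotonicity no longer suffices, even for two instances. Monotonicity in the two rates does suffice when feedback is exact, and each rate governs one end of the ranking. Thus PRP holds for these metrics with no information and with perfect information. We show that it fails for every memoryless channel in between, and we give a checkable condition that restores it when only flagged instances produce feedback.

These results have computational consequences. Direct dynamic programming must remember which subset of instances remains. Under our ranking theorem, the running confusion matrix determines that subset. With exact verification of flagged instances, the optimal adaptive policy can then be computed within the running times that Natarajan et al. (2015) obtained for static prediction.

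**Related Work:** PRP originates in information retrieval (Robertson, 1977). Fuhr (2008) gave an interactive version for a model of user efforts and benefits. For static DTA, see also Ye et al. (2012) and Dembczyński et al. (2017).

The closest sequential results for confusion-matrix metrics are those of Kotłowski et al. (2024, 2026), following Busa-Fekete et al. (2015). There, instances arrive in an order the learner does not control, and the guarantees are regret bounds against comparators that use no feedback, for smooth concave or fractional-linear metrics. We study a known pool and obtain exact optimality among all adaptive policies, without smoothness or concavity. Choosing the order is the idea of self-directed learning (Goldman and Sloan, 1994). Observing only flagged labels is apple tasting (Helmbold et al., 2000).

Optimal inspection orders are classical when the reward is the last or best value found (Hill and Hordijk, 1985; Weitzman, 1979). In particular, Hill and Hordijk order Bernoulli rewards by decreasing probability. Olszewski and Weber (2015) consider more general functions of the discovered prizes. Agrawal et al. (2020) prove that ordering three-point rewards for optimal stopping is NP-hard. Our reward also depends on the positives that were *not* found. To our knowledge, PRP has not been studied in this setting.

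## 2 Preliminaries

Fix $n$ instances with independent labels $y_i\sim\mathrm{Bernoulli}(\eta_i)$, indexed so that $\eta_1\ge\dots\ge\eta_n$. To *flag* instance $i$ is to predict $s_i=1$, and to *reject* it is to predict $s_i=0$. A metric $\Psi$ is a real function of the counts $(\mathrm{TP},\mathrm{FP},\mathrm{FN},\mathrm{TN})$. We write $P=\mathrm{TP}+\mathrm{FN}$ and $k=\mathrm{TP}+\mathrm{FP}$. Our main examples are

$$F_\beta=\frac{(1+\beta^2)\mathrm{TP}}{k+\beta^2P},\qquad \text{Jaccard}=\frac{\mathrm{TP}}{k+\mathrm{FN}},\qquad \text{G-TP/PR}=\frac{\mathrm{TP}}{\sqrt{kP}},\qquad \text{AM}=\frac{\mathrm{TPR}+\mathrm{TNR}}2 .$$

The first three are $0$ when $\mathrm{TP}=0$. The rates $\mathrm{TPR}=\mathrm{TP}/P$ and $\mathrm{TNR}=\mathrm{TN}/(n-P)$ are $1$ when their denominators vanish.

**Definition 1 (Feedback).** A feedback mechanism is a pair $K=(K_0,K_1)$ of channels with finite signal sets. After predicting $s$ on instance $i$, the classifier observes a signal drawn from $K_s(\cdot\mid y_i)$, using fresh randomness. A channel is *exact* if its two signal distributions have disjoint supports, *silent* if they are equal, and *noisy* otherwise.

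A *policy* $\pi$ repeatedly chooses an unlabeled instance and an irrevocable prediction for it, using the signals seen so far. Its utility $\mathcal U(\pi)$ is the expected value of $\Psi$ once every instance is labeled. There are finitely many deterministic policies, and randomized policies are mixtures of them, so an optimal policy exists.

**Definition 2 (PRP with feedback).** A policy is *ranked* if, almost surely, its final predictions satisfy $\eta_i\ge\eta_j$ whenever $s_i=1$ and $s_j=0$. PRP holds for $(\Psi,K)$ if, for every $\eta$, some optimal policy is ranked.

A metric is *TP monotonic* if it is strictly increasing in $\mathrm{TP}$ for fixed $k$ and $P$. The static theory gives the following.

**Theorem (Natarajan et al., 2015).** *If both channels are silent, PRP holds for every TP monotonic metric.*

## 3 PRP with Feedback for General Performance Metrics

We begin by separating monotonicity in the two rates.

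**Definition 3 (Monotonicity).** $\Psi$ is *TPR monotone* if replacing a false negative by a true positive never decreases it. It is *TNR monotone* if replacing a false positive by a true negative never decreases it. It is *monotone* if both hold.

For metrics continuous in the two rates, this follows from TPR/TNR monotonicity as defined by Natarajan et al. (2015).

Call a policy *outside-in* if each step flags the first unlabeled instance or rejects the last one. Call it *top-down* if it flags $1,2,\dots,\tau$ for a stopping time $\tau\ge0$ and then rejects the rest. Both kinds are ranked.

**Theorem 4 (Main Result 1).** *Suppose each channel is exact or silent. For every monotone $\Psi$ and every $\eta$, some optimal policy is outside-in. If $K_1$ is exact and $K_0$ is silent, some optimal policy is top-down, and TPR monotonicity alone suffices.*

The proof is in Appendix A.1. The static argument exchanges two instances that are out of order. With feedback, this exchange can lower the utility, because it changes what later decisions can observe. We construct a second modification and show that one of the two always succeeds.

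**Remark 5.** TP monotonicity does not suffice. Let $K_1$ be exact, $\eta=(1,\frac12)$, and
$$\Psi=\tfrac12\mathrm{TP}-(k-P)^2.$$
This is a TP monotonic variant of Lewis's squared error in counting. Flagging instance 2 and then setting $s_1=y_2$ earns $\frac12$. Every policy errs on instance 2 with probability $\frac12$, and a ranked policy then has $k\ne P$. Hence ranked policies earn at most $\frac34-\frac12=\frac14$.

The assumption on the channels in Theorem 4 cannot be weakened.

**Theorem 6 (Main Result 2).** *PRP holds for $(\Psi,K)$ for every $n$ and every monotone $\Psi$ if and only if neither channel of $K$ is noisy. If either is noisy, there is a counterexample with $n=3$.*

The failure also has a computational cost.

**Theorem 7.** *Fix a rational $\gamma\in(0,\frac12)$. Let $K_1$ report the label flipped with probability $\gamma$, and let $K_0$ be any fixed channel with rational entries. Given rational probabilities $\eta$, a monotone metric as a table of rationals, and a rational target, it is NP-hard to decide whether the optimal utility reaches the target.*

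The proofs are in Appendices A.2 and A.3. By contrast, when $K_0$ is exact or silent, both endpoints $\gamma=0$ and $\gamma=\frac12$ admit polynomial-time algorithms.

### 3.1 Examples and Further Results

**Standard metrics:** All seven metrics tabulated by Natarajan et al. (2015) are monotone, so Theorem 4 applies to them. For AM, G-Mean, H-Mean and Q-Mean, this is immediate from their expressions in TPR and TNR. For $F_\beta$, Jaccard and G-TP/PR, it follows from the formulas above and $\mathrm{TP}\le k$. Nondecreasing transformations preserve monotonicity, so the theorem also covers the probability of reaching a target score.

**Unknown prevalence:** Suppose the log-odds of all instances are shifted by a common unobserved random intercept. Feedback now carries information about the remaining labels. Integrating out the intercept gives a law of the form
$$\Pr(\mathbf y)=h\Big(\sum_i y_i\Big)\prod_i\eta_i^{y_i}(1-\eta_i)^{1-y_i},\qquad h\ge0. \tag{1}$$

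**Corollary 8.** *Theorem 4 holds for every law of the form (1).*

*Proof.* The utility of a policy under (1) equals its utility under independent labels for the metric $h(P)\Psi$. The replacements in Definition 3 preserve $P$, so this metric inherits each monotonicity property of $\Psi$. ∎

Thus learning the prevalence never requires departing from the ranking.

**Noisy verification:** The metrics in the proofs of Theorems 6 and 7 are specially constructed. The next property identifies metrics that tolerate noise.

**Definition 9 (Diminishing hits).** Let $\Delta_i(\mathbf s,\mathbf y)$ be the change in $\Psi$ when the true label $y_i$ changes from $0$ to $1$. The metric has *diminishing hits* if:

1. $\Delta_i\ge0$ when $s_i=1$, and $\Delta_i\le0$ when $s_i=0$;
2. when $s_i=1$, flagging another instance never increases $\Delta_i$.

**Theorem 10 (Main Result 3).** *Let $K_0$ be silent and $K_1$ arbitrary. If $\Psi$ has diminishing hits, then for every $\eta$ some optimal policy is top-down.*

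**Proposition 11.** *AM, Jaccard, G-TP/PR, and $F_\beta$ with $0<\beta\le1$ have diminishing hits.*

The proofs are in Appendices B.1 and B.2. The proposition covers all four metrics in the experiments of Natarajan et al. (2015).

## 4 Algorithms

We now compute optimal policies under exact feedback. Running times count arithmetic operations and evaluations of $\Psi$.

### 4.1 $O(n^4)$ Algorithm for Two-Sided Feedback

Suppose an outside-in policy has accumulated counts $(\mathrm{TP},\mathrm{FP},\mathrm{FN},\mathrm{TN})=(a,b,c,d)$. Its unlabeled instances are exactly $a+b+1,\dots,n-c-d$. By Theorem 4, the following recursion on $\binom{n+4}{4}$ states is therefore optimal among all policies.

**Algorithm 1** (both channels exact, $\Psi$ monotone).

1. Set $V(a,b,c,d)=\Psi(a,b,c,d)$ whenever $a+b+c+d=n$.
2. In decreasing order of $a+b+c+d$, put $i=a+b+1$ and $j=n-c-d$, and set
$$V(a,b,c,d)=\max\begin{cases}\eta_iV(a+1,b,c,d)+(1-\eta_i)V(a,b+1,c,d)&(\text{flag } i),\\ \eta_jV(a,b,c+1,d)+(1-\eta_j)V(a,b,c,d+1)&(\text{reject } j).\end{cases}$$
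3. Starting from $(0,0,0,0)$, follow the maximizing actions.

### 4.2 $O(n^3)$ and $O(n^2)$ Algorithms for One-Sided Feedback

Let $R_k=\sum_{i>k}y_i$. The distributions of all the $R_k$ can be computed in $O(n^2)$ operations by successive convolution.

**Algorithm 2** ($K_1$ exact, $K_0$ silent, $\Psi$ TPR monotone).

1. For $0\le a\le k\le n$, compute $G(k,a)=\mathbf E\,\Psi(a,k-a,R_k,n-k-R_k)$.
2. Set $V(n,a)=G(n,a)$. For $k=n-1,\dots,0$, set
$$V(k,a)=\max\{G(k,a),\ \eta_{k+1}V(k+1,a+1)+(1-\eta_{k+1})V(k+1,a)\}.$$
3. Flag instances in order. After $k$ flags with $a$ true positives, stop if $V(k,a)=G(k,a)$.

Step 1 costs $O(n^3)$ and the rest costs $O(n^2)$. For Jaccard, and for $F_\beta$ with a fixed rational $b=\beta^2$, the recursion of Ye et al. (2012) accelerates Step 1. Define $B_k(x)=\mathbf E[1/(x+bR_k)]$. Then
$$B_n(x)=1/x,\qquad B_{k-1}(x)=\eta_kB_k(x+b)+(1-\eta_k)B_k(x).$$
We have $G(k,0)=0$. For $a\ge1$, $F_\beta$ has $G(k,a)=(1+b)aB_k(k+ba)$, while Jaccard has $G(k,a)=aB_k(k)$ with $b=1$. Each $B_k$ is needed at $O(n)$ equally spaced points of $[1,n+bk]$, so the total cost is $O(n^2)$.

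**Consistency:** Both algorithms can use estimated probabilities.

**Proposition 12.** *Let $0\le\Psi\le1$. A policy that is optimal for $\hat\eta$ is within $2\sum_i|\hat\eta_i-\eta_i|$ of optimal for $\eta$.*

*Proof.* For a fixed policy, $\mathbf E[\Psi\mid\mathbf y]$ does not depend on $\eta$. Its utility therefore changes by at most the total variation distance between the two label laws, which is at most $\sum_i|\hat\eta_i-\eta_i|$. Apply this to the two optimal policies. ∎

## 5 Comparison with Static Classification

The ranking theorem lets us compare the two protocols exactly. Let $V_K(\eta)$ be the optimal utility with feedback $K$, and let $V_{\rm stat}(\eta)$ be the static DTA optimum.

**Theorem 13.** *For each metric below, every $K$ and every $\eta$, we have $V_K(\eta)\le\kappa_nV_{\rm stat}(\eta)$. Whenever $K_1$ is exact, the constant is the best possible for every $n$.*

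| Metric | $\kappa_n$ | Growth |
|---|---|---|
| Jaccard | $\sum_{k=1}^n 1/k$ | $\ln n+O(1)$ |
| $F_\beta$ | $1+\sum_{k=2}^n 1/(k+\beta^2)$ | $\ln n+O(1)$ |
| G-TP/PR | $\sum_{k=1}^n\big(1-\sqrt{1-1/k}\big)$ | $\frac12\ln n+O(1)$ |

The proof is in Appendix B.3. These factors are approached when positives are very rare, where both utilities are small.

## 6 Conclusions and Future Work

Monotonicity in TPR and TNR, which is more than static classification requires, guarantees PRP under exact feedback and yields polynomial-time optimal policies. No noisy channel offers the same guarantee for all monotone metrics, although several standard metrics tolerate arbitrary one-sided noise.

We leave open whether Theorem 10 extends to $F_\beta$ with $\beta>1$, and whether standard metrics retain PRP when both channels are noisy. Theorem 10 determines the order of inspection, but the complexity of its stopping rule also remains open.

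## References

- S. Agrawal, J. Sethuraman and X. Zhang. On optimal ordering in the optimal stopping problem. *EC*, 2020.
- R. Busa-Fekete, B. Szörényi, K. Dembczyński and E. Hüllermeier. Online F-measure optimization. *NIPS*, 2015.
- K. Dembczyński, W. Kotłowski, O. Koyejo and N. Natarajan. Consistency analysis for binary classification revisited. *ICML*, 2017.
- N. Fuhr. A probability ranking principle for interactive information retrieval. *Information Retrieval*, 2008.
- M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.
- S. Goldman and R. Sloan. The power of self-directed learning. *Machine Learning*, 1994.
- D. Helmbold, N. Littlestone and P. Long. Apple tasting. *Information and Computation*, 2000.
- T. Hill and A. Hordijk. Selection of order of observation in optimal stopping problems. *Journal of Applied Probability*, 1985.
- W. Kotłowski, M. Wydmuch, E. Schultheis, R. Babbar and K. Dembczyński. A general online algorithm for optimizing complex performance metrics. *ICML*, 2024.
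- W. Kotłowski, M. Wydmuch and K. Dembczyński. Online maximization of non-decomposable test and population utilities. arXiv:2612.26310, 2026.
- D. Lewis. Evaluating and optimizing autonomous text classification systems. *SIGIR*, 1995.
- I. Macdonald. *Symmetric Functions and Hall Polynomials*, 2nd edition. Oxford, 1995.
- H. Narasimhan, R. Vaish and S. Agarwal. On the statistical consistency of plug-in classifiers for non-decomposable performance measures. *NIPS*, 2014.
- N. Natarajan, O. Koyejo, P. Ravikumar and I. Dhillon. Optimal decision-theoretic classification using non-decomposable performance metrics. arXiv:1505.01802, 2015.
- W. Olszewski and R. Weber. A more general Pandora rule? *Journal of Economic Theory*, 2015.
- S. Robertson. The probability ranking principle in IR. *Journal of Documentation*, 1977.
- M. Weitzman. Optimal search for the best alternative. *Econometrica*, 1979.
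- N. Ye, K. Chai, W. Lee and H. Chieu. Optimizing F-measures: a tale of two approaches. *ICML*, 2012.

## Appendix A

We use three observations throughout.

- Given any history, the labels remain independent, and unlabeled instances keep their original probabilities.
- Exchanging the two classes reverses the ranking. It also exchanges flags with rejections, $K_1$ with $K_0$, and TPR monotonicity with TNR monotonicity.
- If $K_0$ is silent, a policy can postpone all rejections and simulate their signals. Its actions then reduce to flagging an instance or *stopping*, which rejects all remaining instances.

We discard signals that are impossible under both labels.

### A.1 Proof of Theorem 4

**Lemma 14.** *Let $K_1$ be exact, $K_0$ arbitrary, and $\Psi$ TPR monotone. At any history, let $i,j$ be unlabeled with $\eta_i\ge\eta_j$. For every continuation that begins by flagging $j$, there is one at least as good that begins by flagging $i$.*

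*Proof.* Let $\pi$ begin by flagging $j$, and regard it as a decision tree defined for all signals. Let $W_{ab}$ be its expected score when $(y_j,y_i)$ is fixed to $(a,b)$ and the other labels follow their conditional law. Put
$$u=\eta_i(1-\eta_j),\qquad \ell=\eta_j(1-\eta_i),\qquad C=\eta_i\eta_jW_{11}+(1-\eta_i)(1-\eta_j)W_{00}.$$
Then $u\ge\ell$ and $\mathcal U(\pi)=C+\ell W_{10}+uW_{01}$.

Let $\pi'$ be $\pi$ with the names $i$ and $j$ exchanged. The metric depends only on counts, so $\pi'$ earns $W_{ab}$ when $(y_i,y_j)=(a,b)$. Hence
$$\mathcal U(\pi')-\mathcal U(\pi)=(u-\ell)(W_{10}-W_{01}). \tag{2}$$

Define a second policy $\pi''$, which also flags $i$ first and so learns $y_i$.

- If $y_i=0$, it continues as $\pi'$. It earns $W_{00}$ if $y_j=0$ and $W_{01}$ if $y_j=1$.
- If $y_i=1$, it runs the original policy $\pi$ from the beginning. When $\pi$ asks to predict $s$ on $i$, it skips that action and supplies a simulated signal from $K_s(\cdot\mid1)$.

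In the second case, the final predictions are those of $\pi$, except that a false negative on $i$ may have become a true positive. So $\pi''$ earns at least $W_{01}$ if $y_j=0$, and at least $W_{11}$ if $y_j=1$. Altogether $\mathcal U(\pi'')\ge C+(u+\ell)W_{01}$, that is,
$$\mathcal U(\pi'')-\mathcal U(\pi)\ge\ell\,(W_{01}-W_{10}). \tag{3}$$
At least one of the right-hand sides of (2) and (3) is nonnegative. ∎

Suppose both channels are exact. At every history, the lemma shows that flagging the first unlabeled instance is a best flag. By class exchange, rejecting the last one is a best rejection. Choosing the better of these actions at every history is optimal by backward induction.

If $K_1$ is exact and $K_0$ is silent, the same argument leaves only flagging the first unlabeled instance or stopping. This uses only TPR monotonicity. The final rejections may be made from the bottom, so the policy is also outside-in. The opposite one-sided case follows by class exchange.

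If both channels are silent, some fixed prediction vector is optimal. Exchanging a flagged $j$ with a rejected $i<j$ changes its utility by (2). Here $W_{10}\ge W_{01}$, since $W_{10}$ has a true positive and a true negative where $W_{01}$ has a false negative and a false positive. Repeated exchanges produce an initial segment. ∎

### A.2 Proof of Theorem 6

Sufficiency is Theorem 4. For necessity, we may assume by class exchange that $K_1$ is noisy. In this proof we abbreviate $K_1$ to $K$.

Let $H$ be the set of signals maximizing $K(\sigma|1)/K(\sigma|0)\in[0,\infty]$, and put $a_y=K(H|y)$. Since $K$ is not silent, $a_1>a_0$ and some signal outside $H$ is possible under label $0$. Choose $c>0$ strictly between the ratio on $H$ and the largest ratio outside $H$. Since $K$ is not exact,
$$r:=K\big(\{\sigma:K(\sigma|1)>0\}\mid0\big)>0.$$

Take $\eta=(\frac23,\frac12,\frac12)$. The label vectors $111$ and $100$ each have probability $\frac2{12}$. The vectors $000$, $010$ and $001$ each have probability $\frac1{12}$. Let $M=2a_1/a_0$ if $a_0>0$, and $M=0$ otherwise. Define the monotone metrics
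$$\Psi_0=6\cdot\mathbf 1\{\mathrm{TP}=3\}-12c\,\mathbf 1\{P=0,\ \mathrm{FP}\ge2\},$$
$$\Psi_1=-12(1+M\cdot\mathrm{FN})\,\mathbf 1\{P=1,\ \mathrm{FP}=2\},$$
with utilities $\mathcal U_0,\mathcal U_1$. Let $\Psi=\Psi_0+\varepsilon\Psi_1$, where $\varepsilon>0$ is small enough that every optimal deterministic policy maximizes $\mathcal U_0$. A ranked optimal policy is a mixture of ranked optimal deterministic policies, so it suffices to rule out the latter.

**The maximizers of $\mathcal U_0$.** For a deterministic policy, let $T$ be the set of first signals for which its first two actions are flags. Then
$$\begin{aligned}\mathcal U_0&=\Pr(\text{three flags}\mid111)-c\Pr(\text{at least two flags}\mid000)\\&\le\sum_{\sigma\in T}\big(K(\sigma|1)-cK(\sigma|0)\big)\le a_1-ca_0.\end{aligned}$$
Equality holds throughout exactly when the following conditions, which can be met together, all hold:

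- $T=H$.
- After $\sigma\in H$, the last instance is flagged whenever the second signal $\sigma'$ has $K(\sigma'|1)>0$.
- Under $000$, a first signal outside $H$ is almost surely followed by no further flag.

A maximizer thus has positive probability of flagging only its first instance. If it is ranked, that instance must be instance 1.

**Ranked maximizers are not optimal.** For a ranked maximizer, consider the contribution to $-\mathcal U_1$ of a signal pair $(\sigma,\sigma')$ with $\sigma\in H$. If the last instance is flagged, it is
$$2K(\sigma|1)K(\sigma'|0)+K(\sigma|0)K(\sigma'|1)+K(\sigma|0)K(\sigma'|0). \tag{4}$$
Otherwise $K(\sigma'|1)=0$, and the contribution is $(1+M)K(\sigma|0)K(\sigma'|0)$. Histories with $\sigma\notin H$ contribute nonnegative amounts.

If $a_0>0$, then $MK(\sigma|0)=2K(\sigma|1)$ on $H$, so the contribution equals (4) in both cases. Summing gives $-\mathcal U_1\ge2a_1+2a_0$. Now consider the policy that flags instance 3, flags both others if the signal is in $H$, and otherwise stops. It maximizes $\mathcal U_0$ and has $-\mathcal U_1=a_1+3a_0<2a_1+2a_0$.

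If $a_0=0$, then (4) gives $-\mathcal U_1\ge2a_1r$. Consider the policy that flags instance 3 and stops unless the signal is in $H$. If it continues, it flags instance 2, and then flags instance 1 exactly when $K(\sigma'|1)>0$. It maximizes $\mathcal U_0$ and has $-\mathcal U_1=a_1r<2a_1r$.

In both cases, every ranked maximizer of $\mathcal U_0$ is strictly suboptimal. ∎

### A.3 Proof of Theorem 7

We reduce from the following problem: given integers $w_1,\dots,w_n$ and $m\ge2$, do some $m$ of them sum to zero? It is NP-hard by centering and scaling an instance of equal-cardinality Partition (Garey and Johnson, 1979, SP12). Appending copies of $1+\sum_i|w_i|$ creates no new solution, so assume $n\ge2m+4$.

Put $\lambda=(1-\gamma)/\gamma>1$. Give instance $i$ odds $o_i=\eta_i/(1-\eta_i)=1+\varepsilon w_i$, and let $Z=\prod_i(1+o_i)$. Let $f$ be a function supported on $\{m+1,m+2,m+3\}$, with positive and negative parts $f^+,f^-$, and let $\bar f\ge1$ bound $|f|$. We choose $\varepsilon$, $f$ and $\bar f$ in Step 2. Define the monotone metrics
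$$\Psi_0=\frac{\mathbf 1\{\mathrm{TP}=n\}}{\Pr(\mathbf y=\mathbf 1)}-\lambda^{m-1}\frac{\mathbf 1\{P=0,\ \mathrm{FP}>m\}}{\Pr(\mathbf y=\mathbf 0)},$$
$$\Psi_1=f^+(P)\mathbf 1\{\mathrm{FN}=0\}-f^-(P)\mathbf 1\{\mathrm{TN}=0\},$$
with utilities $\mathcal U_0,\mathcal U_1$.

**Step 1: reducing a policy to a subset.** For a deterministic policy, let $T\subseteq\{0,1\}^m$ contain the signal strings along which its first $m+1$ actions are flags. Then
$$\begin{aligned}\mathcal U_0&=\Pr(n\text{ flags}\mid\mathbf 1)-\lambda^{m-1}\Pr(\text{more than }m\text{ flags}\mid\mathbf 0)\\&\le\sum_{\sigma\in T}\Big(\prod_{t}K_1(\sigma_t|1)-\lambda^{m-1}\prod_tK_1(\sigma_t|0)\Big).\end{aligned}$$
The string $1^m$ has likelihood ratio $\lambda^m$, and every other string has ratio at most $\lambda^{m-2}$. So the maximum of $\mathcal U_0$ is $u_0=\gamma^m(\lambda^m-\lambda^{m-1})$. It is attained exactly when:

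- (a) the policy keeps flagging along $1^m$, and afterwards flags every instance;
- (b) on all other histories possible under $\mathbf y=\mathbf 0$, it makes at most $m$ flags.

For such a policy, let $S$ be the first $m$ instances flagged along $1^m$. On that branch $\Psi_1=f(P)$. Off the branch, $\Psi_1\le0$ almost surely. Indeed, $\Psi_1>0$ requires more than $m$ flags and no rejected positive. Since $K_1$ has full support, such a history would also be possible under $\mathbf y=\mathbf 0$, contradicting (b).

A flagged instance emits signal $1$ with probability $\gamma\lambda^{y_i}$. Therefore $\mathcal U_1\le\gamma^mJ(S)/Z$, where
$$J(S)=L\Big(\prod_{i\in S}(1+\lambda o_ix)\prod_{i\notin S}(1+o_ix)\Big),\qquad L(Q)=\sum_pf(p)\,[x^p]Q .$$
For every $m$-set $S$, equality is attained by flagging $S$, flagging the rest if all $m$ signals are $1$, and otherwise stopping. This is because $\Psi_1=0$ when $k=m$: on the support of $f$ we have $m<P<n-m$, so both $\mathrm{FN}$ and $\mathrm{TN}$ are positive.

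Let $d$ be a common denominator of the channel entries, and let $N$ be $d^n$ times the denominator of $\lambda^{m-1}$. Deterministic values of $\mathcal U_0$ are multiples of $1/N$, while $|\mathcal U_1|\le\bar f$. Hence the optimal utility for $\Psi=3\bar fN\Psi_0+\Psi_1$ is
$$3\bar fNu_0+\frac{\gamma^m}{Z}\max_{|S|=m}J(S). \tag{5}$$

**Step 2: encoding the sum.** Put
$$R=(1+\lambda x)^m(1+x)^{n-m},\qquad A=\frac{\lambda x}{1+\lambda x},\qquad B=\frac{x}{1+x}.$$
Write $t=\sum_{i\in S}w_i$ and $q=\sum_{i\in S}w_i^2$, and let $\bar t,\bar q$ be the corresponding sums over all instances. The polynomial in $J(S)$ is $R\prod_{i\in S}(1+\varepsilon w_iA)\prod_{i\notin S}(1+\varepsilon w_iB)$. Through order $\varepsilon^2$, it equals
$$R\Big[1+\varepsilon\big(\bar tB+t(A-B)\big)+\frac{\varepsilon^2}2\Big(\big(\bar tB+t(A-B)\big)^2-\bar qB^2-q(A^2-B^2)\Big)\Big]. \tag{6}$$
Choose the three values of $f$ so that
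$$L\big(RA(A-B)\big)=-1,\qquad L\big(RB(A-B)\big)=1,\qquad L\big(R(A-B)\big)=-\varepsilon\bar t. \tag{7}$$

This system is nonsingular. To see this, let $E=(1+\lambda x)^{m-2}(1+x)^{n-m-2}=\sum_re_rx^r$. The three polynomials in (7) are $(\lambda-1)xE$ times
$$\lambda x(1+x),\qquad x(1+\lambda x),\qquad(1+\lambda x)(1+x),$$
which form a basis of the polynomials of degree at most two. It therefore suffices that $\det(e_{m-i+j})_{i,j=1}^3\ne0$. By the dual Jacobi–Trudi identity (Macdonald, 1995, I.3), this determinant is the Schur polynomial with $m$ rows of length three, evaluated at $n-4$ positive numbers. It is positive because $m\le n-4$.

Thus $f=f_0+\varepsilon f_1$, where $f_0,f_1$ are independent of $\varepsilon$ and computable in polynomial time. Set
$$\bar f=1+\|f_0\|_\infty+\|f_1\|_\infty,\qquad C=\bar f\prod_i(1+\lambda+\lambda|w_i|),\qquad\varepsilon=\frac1{3C}.$$
Then every $o_i$ is positive. By (7), applying $L$ to (6) cancels the terms in $t\bar t$ and in $q$. What remains is $J_0-\varepsilon^2t^2$, where $J_0$ is computable in polynomial time and independent of $S$.

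The absolute coefficients of the full polynomial in $(x,\varepsilon)$ sum to at most $C/\bar f$. The omitted terms therefore contribute at most $C\varepsilon^3=\varepsilon^2/3$ in absolute value. Since $t$ is an integer, $\max_SJ(S)\ge J_0-\varepsilon^2/2$ exactly when some $m$-set has sum zero.

Equation (5) converts this into a target utility. The metric has $O(n^3)$ entries, and all numbers have polynomial bit length. ∎

## Appendix B

### B.1 Proof of Theorem 10

Abbreviate $K_1$ to $K$. The optimal utility and the best top-down utility are continuous in $\eta$, so assume $0<\eta_i<1$ for all $i$. We show, by induction on the number of unlabeled instances, that at every history it is optimal to stop or to flag the first unlabeled instance $i$. This is immediate when only one remains.

Let $\pi$ be a best continuation that begins by flagging some $j>i$. Let $H$ be the set of resulting signals after which stopping is optimal. By induction, we may assume that $\pi$ stops after $\sigma\in H$. After $\sigma\notin H$, it flags $i$, observes $\sigma'$, and follows a policy $\rho_{\sigma\sigma'}$ on the other unlabeled instances.

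**Step 1: $H$ is upward closed in likelihood ratio.** Fix a continuation after $j$ has been flagged. Its advantage over stopping is affine in the posterior probability of $y_j=1$. The slope is nonpositive by condition 2 of Definition 9, because continuing only adds flags. The posterior increases with the likelihood ratio, which proves the claim. In particular,
$$d_{\sigma\sigma'}:=K(\sigma|0)K(\sigma'|1)-K(\sigma|1)K(\sigma'|0)\ge0\qquad(\sigma\notin H,\ \sigma'\in H).$$
With $a_y=K(H|y)$, these numbers sum to $(1-a_0)a_1-(1-a_1)a_0=a_1-a_0$.

**Step 2: a bound on continuation values.** Let $G_{ab}$ be the expected score if we flag exactly one of $i,j$ and stop, given that it has label $a$ and the other has label $b$. Let $X_\rho(r)$ be the expected score if we flag both and then follow $\rho$, given that $r$ of the two are positive. Definition 9 gives
$$G_{10}\ge G_{11},\qquad G_{10}\ge G_{00}\ge G_{01},$$
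$$X_\rho(2)\ge X_\rho(1),\qquad X_\rho(1)-X_\rho(0)\le G_{10}-G_{00}.$$
Suppose $X_\rho(1)>G_{10}$. Then also $X_\rho(1)>G_{01}$, $X_\rho(2)>G_{11}$ and $X_\rho(0)>G_{00}$. After flagging $j$, it would be strictly better to flag $i$ and follow $\rho$ than to stop, whatever the two labels are. So if $H$ is nonempty,
$$X_\rho(1)\le G_{10}\quad\text{for every }\rho. \tag{8}$$

**Step 3: the exchange.** Draw in advance the signals $\sigma_i,\sigma_j$ that the two instances would emit if flagged. Let $\mathcal E$ be the event that at least one lies in $H$.

Define $\pi'$ to flag $i$ and stop if $\sigma_i\in H$. Otherwise it flags $j$. It then follows $\rho_{\sigma_i\sigma_j}$ if $\sigma_j\in H$, and $\rho_{\sigma_j\sigma_i}$ if $\sigma_j\notin H$.

Outside $\mathcal E$, the policies $\pi$ and $\pi'$ make the same predictions. On the symmetric event $\mathcal E$, they differ by exchanging the names $i$ and $j$. As in (2),
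$$\mathcal U(\pi')-\mathcal U(\pi)=(\eta_i-\eta_j)(W_{10}-W_{01}),$$
where now $W_{ab}=\mathbf E_\pi[\Psi\mathbf 1_{\mathcal E}\mid y_j=a,\ y_i=b]$. If $H$ is empty, the difference is zero. Otherwise, Step 1 and (8) give
$$W_{10}-W_{01}=a_1G_{10}-a_0G_{01}-\sum_{\sigma\notin H,\ \sigma'\in H}d_{\sigma\sigma'}X_{\rho_{\sigma\sigma'}}(1)\ \ge\ a_0(G_{10}-G_{01})\ \ge\ 0 .$$
Thus flagging $i$ is at least as good as flagging $j$. ∎

### B.2 Proof of Proposition 11

Changing a rejected negative into a positive increases $P$ and $\mathrm{FN}$, and fixes $\mathrm{TP}$ and $\mathrm{FP}$. It increases neither rate and none of the four metrics.

For a flagged instance, take all counts before its label changes, so that $k\ge\mathrm{TP}+1$. Put $b=\beta^2$, $D=k+bP$ and $N=n-P$. The increments are as follows.

| Metric | $\Delta_i$ |
|---|---|
| Jaccard | $\dfrac1{k+\mathrm{FN}}$ |
| G-TP/PR | $\dfrac1{\sqrt k}\left(\dfrac{\mathrm{TP}+1}{\sqrt{P+1}}-\dfrac{\mathrm{TP}}{\sqrt P}\right)$ |
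| AM | $\dfrac12\left(\dfrac{\mathrm{FN}}{P(P+1)}+\dfrac{\mathrm{TN}}{N(N-1)}\right)$ |
| $F_\beta$ | $\dfrac{(1+b)(D-b\,\mathrm{TP})}{D(D+b)}$ |

The fractions that are undefined at $P=0$ are read as $0$. The last fraction for AM is read as $1$ when $N=1$. All four increments are nonnegative, using $\mathrm{TP}\le P$.

Flagging another instance fixes $P$ and increases $k$. It does not decrease $\mathrm{TP}$ or $k+\mathrm{FN}$, and it does not increase $\mathrm{FN}$ or $\mathrm{TN}$. This settles the first three rows.

The last row is decreasing in $\mathrm{TP}$. Its logarithmic derivative in $D$ is
$$\frac1{D-b\,\mathrm{TP}}-\frac1D-\frac1{D+b}.$$
For $b\le1$ we have $D\ge b(\mathrm{TP}+1)+b\,\mathrm{TP}$, so $D-b\,\mathrm{TP}\ge(D+b)/2$. The derivative is therefore nonpositive, and remains so as $D$ increases. ∎

### B.3 Proof of Theorem 13

Set $g(0)=0$. For $k\ge1$, let $g(k)$ be $k$, $k+\beta^2$ or $\sqrt k$ for Jaccard, $F_\beta$ or G-TP/PR respectively. In each case
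$$\kappa_n=\sum_{k=1}^n\Big(1-\frac{g(k-1)}{g(k)}\Big).$$

**Upper bound.** Exact two-sided feedback can simulate any $K$, so it suffices to treat that case. By Theorem 4, some optimal policy ends by flagging an initial segment $\{1,\dots,\tau\}$.

Let $\psi_k(\mathbf y)$ be the realized score of flagging the first $k$ instances. For $1\le k<n$, we claim
$$\psi_{k+1}\ge\frac{g(k)}{g(k+1)}\psi_k .$$
This is clear if $\psi_k=0$, and follows from monotonicity if $y_{k+1}=1$. Otherwise $P\ge1$, and $\psi_{k+1}/\psi_k$ equals, respectively,
$$\frac{k+\mathrm{FN}}{k+1+\mathrm{FN}},\qquad\frac{k+\beta^2P}{k+1+\beta^2P},\qquad\sqrt{\frac k{k+1}}.$$
Each is at least $g(k)/g(k+1)$. Since $\psi_0=0$ and every $\psi_k$ is nonnegative, telescoping gives
$$\psi_\tau\le\psi_n+\sum_{k=1}^{n-1}\Big(1-\frac{g(k)}{g(k+1)}\Big)\psi_k$$
for every label vector. Take expectations and use $\mathbf E\psi_k\le V_{\rm stat}$.

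**Sharpness.** Let $\eta_i=\varepsilon\big(g(i)-g(i-1)\big)$, which is nonincreasing in $i$. Fix $n$ and let $\varepsilon\to0$. The probability of two or more positives is $O(\varepsilon^2)$. If there is exactly one positive and it is among $k$ flagged instances, the score is $g(1)/g(k)$.

Every nonempty initial segment therefore earns $\varepsilon g(1)+O(\varepsilon^2)$. By the static case of Theorem 4, this is also $V_{\rm stat}$. When $K_1$ is exact, the policy that flags in order and stops at the first positive earns
$$\sum_{i=1}^n\eta_i\frac{g(1)}{g(i)}+O(\varepsilon^2)=\varepsilon g(1)\kappa_n+O(\varepsilon^2).$$
The ratio tends to $\kappa_n$. ∎
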